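# A short proof of the Bianchi–Konnov–Pini theorem on threshold descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bianchi, Konnov and Pini proved that the threshold descent method for a generalized quasi-equilibrium problem in a metric space has limit points, and that all of them are solutions. Their main hypotheses are Brezis pseudomonotonicity, a Lipschitz condition, a lower bound along feasible sequences, coercivity, and lower semicontinuity of the constraint map. We derive their theorem, with its hypotheses unchanged, from one telescoping inequality and the observation that the bifunction is jointly upper semicontinuous. The same steps give their results for bifunctions with the triangle inequality, in the scalar and vector cases.

**Key words:** Quasi-equilibrium problems; threshold descent method; Brezis pseudomonotonicity; upper semicontinuity; convergence

**MSC:** 90C33, 65K05

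## 1 Introduction

In a quasi-equilibrium problem one looks for a state from which no admissible move is profitable, where the admissible moves depend on the state. The threshold descent method makes moves whose profit exceeds a given threshold, and lowers the threshold when no such move is left. Konnov [3] introduced it for relative optimization problems with continuous data. Bianchi, Konnov and Pini [2] extended it to bifunctions $F(x,y)=f(x,y)+\mu(y)-\mu(x)$ on a metric space, with $f$ Brezis pseudomonotone and Lipschitz in its second variable. Their main result, [2, Theorem 1], is restated with all its hypotheses as Theorem 1 below.

The only proof of this theorem known to us is the one in [2]. It sums along feasible sequences three times: to transfer a lower bound from $f$ to $F$, to show that every threshold is eventually lowered, and to bound the iterates. It treats eventually constant sequences separately. It then passes to the limit with the second variable of $F$ frozen, and estimates the resulting errors in $f$ and $\mu$.

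We shorten the argument in two ways. First, if the thresholds are kept in the sum, one inequality replaces the three summations. Second, the hypotheses make $f$ jointly upper semicontinuous. This property passes at once to $F$, so the passage to the limit takes one line. The resulting proof needs no auxiliary lemma and no case distinction.

The ingredients are elementary, and our contribution is the shorter route. The two estimates that give upper semicontinuity occur in [2], after Definition 3 and in the proof of Theorem 1, where they are applied to sequences of approximate solutions. They parallel the classical fact that a locally bounded pseudomonotone operator is demicontinuous [5, Chapter 27]. The telescoping inequality is the usual sufficient decrease argument. The final limit is the one taken in [3] for continuous data, and is familiar from Berge's maximum theorem [1]. No result from these works is used without proof.

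Section 2 recalls the method and the definitions. Section 3 proves the main theorem and then reuses its steps for the other scalar and vector results of [2]. Section 4 deals with relative optimization.

## 2 The threshold descent method

Let $(X,d)$ be a metric space, $F:X\times X\to\mathbb R$ and $D:X\rightrightarrows X$. The problem is to

$$\text{find } x\in D(x) \text{ such that } F(x,y)\ge 0\quad \forall y\in D(x). \tag{QEP}$$

A finite or infinite sequence $\{u_k\}$ is *feasible* if $u_{k+1}\in D(u_k)$ for all consecutive terms. A *limit point* of a sequence is the limit of a subsequence.

**Method (TDM).** Fix a starting point $z_0\in X$ and positive thresholds $\delta_l\searrow0$, and perform the following stages for $l=1,2,\dots$

*Stage $l$.* As long as it is possible, move from the current point $z_k$ to some $z_{k+1}\in D(z_k)$ with

$$F(z_k,z_{k+1})<-\delta_l. \tag{1}$$

When no such move exists, call the current point $x_l$ and end the stage.

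The *trajectory* $\{z_k\}$ is feasible, and may be finite or infinite. If stage $l$ ends, then

$$F(x_l,y)\ge-\delta_l\quad\forall y\in D(x_l). \tag{2}$$

We use the following notions from [2].

**Definition 1.** The map $D$ is *lower semicontinuous* if, whenever $u_n\to u$ and $v\in D(u)$, there are points $v_n\in D(u_n)$, defined along a subsequence, with $v_n\to v$.

**Definition 2.** A bifunction $f:X\times X\to\mathbb R$

- is *Brezis pseudomonotone* if $u_n\to u$ and $\liminf_n f(u_n,u)\ge0$ imply $\limsup_n f(u_n,v)\le f(u,v)$ for every $v\in X$;
- satisfies **(C1)** if, along each feasible sequence $\{u_k\}$, the sums $\sum_{k<n}f(u_k,u_{k+1})$ are bounded from below. The bound may depend on the sequence, and it exists trivially for a finite one.

**Definition 3.** A function $\mu:X\to\mathbb R$ is *coercive* if each sublevel set $\{\mu\le r\}$ is contained in a compact set.

## 3 Convergence for quasi-equilibrium problems

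### 3.1 The scalar case

Given $f:X\times X\to\mathbb R$ and $\mu:X\to\mathbb R$, we denote by (GQEP) the problem (QEP) with

$$F(x,y)=f(x,y)+\mu(y)-\mu(x).$$

**Theorem 1** ([2, Theorem 1]). Assume that:

i. $f$ satisfies (C1);

ii. $f$ is Brezis pseudomonotone and vanishes on the diagonal;

iii. $|f(x,y)-f(x,z)|\le h(x)\,d(y,z)$ for all $x,y,z\in X$, with $h$ positive and locally bounded;

iv. $\mu$ is continuous, coercive and bounded from below;

v. $D$ is lower semicontinuous, and $x\in D(x)$ for every $x\in X$.

Then every stage of (TDM) ends, $\{x_l\}$ has a limit point, and each of its limit points solves (GQEP). In particular, if $\{x_l\}$ is eventually constant ("fixed" in [2]), its final value is a solution.

*Proof.* (a) *$F$ is upper semicontinuous on $X\times X$.* Let $u_n\to u$ and $v_n\to v$. Since $\{h(u_n)\}$ is bounded, iii. gives

$$f(u_n,u)=f(u_n,u)-f(u_n,u_n)\to0,\qquad f(u_n,v_n)-f(u_n,v)\to0.$$

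By the first limit Brezis pseudomonotonicity applies, and with the second it yields $\limsup_n f(u_n,v_n)\le f(u,v)$. So $f$ is upper semicontinuous, and so is $F$, because $\mu$ is continuous.

(b) *Every stage ends, and $\{x_l\}$ has a limit point.* Let $\varepsilon_k$ be the threshold in force at the move from $z_k$ to $z_{k+1}$. Summing (1) and using (C1), we find $r\in\mathbb R$ such that, along the whole trajectory,

$$\mu(z_n)+\sum_{k<n}\varepsilon_k\ \le\ \mu(z_0)-\sum_{k<n}f(z_k,z_{k+1})\ \le\ r. \tag{3}$$

As $\mu$ is bounded from below, no threshold is used for infinitely many moves, so every stage ends. Moreover $\mu(x_l)\le r$ for all $l$, so coercivity provides a limit point.

(c) *Each limit point $\bar x$ is a solution.* We have $\bar x\in D(\bar x)$ by v. Let $y\in D(\bar x)$. Again by v., along a subsequence $x_l\to\bar x$ and there are $y_l\in D(x_l)$ with $y_l\to y$. Along this subsequence, (a) and (2) give

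$$F(\bar x,y)\ \ge\ \limsup_l F(x_l,y_l)\ \ge\ \lim_l(-\delta_l)=0. \qquad\square$$

This completes the proof of the main theorem. The rest of the paper obtains the other convergence results of [2] from the same steps.

**Remark 1.** Assumptions ii. and iii. enter only in (a), so they can be replaced by upper semicontinuity of $f$ on $X\times X$. This is a weaker requirement: $f(x,y)=\sqrt{|x-y|}$ on $\mathbb R$ is continuous and satisfies (C1), but violates iii. Coercivity enters only in the last sentence of (b).

Step (a) also shows that, for a bifunction that satisfies iii. and vanishes on the diagonal, Brezis pseudomonotonicity is *equivalent* to joint upper semicontinuity, the converse being immediate. This contrasts with operators in weak topologies, where pseudomonotonicity is strictly weaker than the corresponding semicontinuity in the first variable [4].

We say that $f$ satisfies **(T)** if it vanishes on the diagonal, is upper semicontinuous in each variable separately, and obeys the triangle inequality $f(x,y)\le f(x,z)+f(z,y)$ for all $x,y,z\in X$. Such a bifunction is also jointly upper semicontinuous. Indeed, if $u_n\to u$ and $v_n\to v$, then

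$$\limsup_n f(u_n,v_n)\le\limsup_n\big(f(u_n,u)+f(u,v)+f(v,v_n)\big)\le f(u,v). \tag{4}$$

**Corollary 1** ([2, Corollary 1]). Let $f$ satisfy (T), let $f(w,\cdot)$ be bounded from below for some $w\in X$, and assume iv. and v. of Theorem 1. Then the conclusion of Theorem 1 holds.

*Proof.* The triangle inequality gives

$$\sum_{k<n}f(u_k,u_{k+1})\ge f(w,u_n)-f(w,u_0),$$

hence (C1). Now use (4) and Remark 1. $\square$

In a complete space, coercivity can be exchanged for a bound on the distance. Write $[a]_+=\max\{a,0\}$ and $[a]_-=\min\{a,0\}$.

**Theorem 2** ([2, Theorem 2]). Let $X$ be complete, and assume that:

i. $f$ satisfies (T);

ii. $\mu$ is continuous and bounded from below;

iii. $\sum_k[f(u_k,u_{k+1})]_-$ converges along each feasible sequence $\{u_k\}$;

iv. there are a strictly increasing $\theta:\mathbb R_+\to\mathbb R_+$ and a function $g:\mathbb R\to\mathbb R_+$, continuous at $0$ with $g(0)=0$, such that
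$$\theta(d(x,y))\le[f(x,y)]_++g(\mu(x)-\mu(y))\quad\forall x,y\in X;$$

v. $D$ is lower semicontinuous, and $x\in D(x)$ for every $x\in X$.

Then every stage of (TDM) ends, and $\{x_l\}$ converges to a solution of (GQEP).

*Proof.* Since $f\ge[f]_-$, assumption iii. implies (C1). By (4) and Remark 1, every stage ends and every limit point of $\{x_l\}$ is a solution. If the trajectory is finite, $\{x_l\}$ is eventually constant. It therefore suffices to show that an infinite trajectory is a Cauchy sequence.

The numbers $\mu(z_n)+\sum_{k<n}[f(z_k,z_{k+1})]_-$ decrease by (1), and they are bounded from below by ii. and iii. Hence they converge, and by iii. so does $\mu(z_n)$.

The bifunction $F$ inherits the triangle inequality from $f$, so (1) gives $F(z_n,z_m)<0$ for $n<m$. This means that $f(z_n,z_m)<t_{nm}$, where $t_{nm}=\mu(z_n)-\mu(z_m)$. By iv.,

$$\theta(d(z_n,z_m))\le|t_{nm}|+g(t_{nm}),\qquad n<m. \tag{5}$$

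Given $\eta>0$, the right-hand side is smaller than the positive number $\theta(\eta)$ for all large $n<m$, and then $d(z_n,z_m)<\eta$. $\square$

**Remark 2.** As in [2, 3], the Cauchy property comes from an argument of Caristi type. The bound (5), however, involves only the values of $\mu$ at the two endpoints, and this gives a little more. Suppose that iii. is weakened to (C1). Then $\{\mu(x_l)\}$ is still bounded, by (3), and so converges along a subsequence. By (5), the corresponding subsequence of $\{x_l\}$ is Cauchy. Thus limit points still exist, and all of them solve (GQEP).

### 3.2 The vector case

For $i=1,\dots,m$, let $F_i(x,y)=f_i(x,y)+\mu_i(y)-\mu_i(x)$, and apply (TDM) to $F=\max_iF_i$. Problem (QEP) now asks for $x\in D(x)$ such that

$$(F_1(x,y),\dots,F_m(x,y))\notin-\operatorname{int}\mathbb R^m_+\quad\forall y\in D(x). \tag{VQEP}$$

In [2] the cone is printed without the interior, but the form above is the one equivalent to (QEP). We also read the unindexed $\mu$ in [2, Theorem 4] as the function with the distinguished index.

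**Theorem 3** ([2, Theorems 3 and 4]). Let every $f_i$ satisfy (T), let every $\mu_i$ be continuous, and let $D$ satisfy v. of Theorem 1.

i. If some pair $(f_j,\mu_j)$ satisfies the assumptions of Corollary 1, then every stage ends, $\{x_l\}$ has a limit point, and each of its limit points solves (VQEP).

ii. If $X$ is complete and some pair $(f_j,\mu_j)$ satisfies the assumptions of Theorem 2, then every stage ends and $\{x_l\}$ converges to a solution of (VQEP).

*Proof.* By (4), $F$ is a maximum of finitely many upper semicontinuous functions, so step (c) applies to $F$. Since $F_j\le F$, every move satisfies (1) with $F_j$ in place of $F$. Apart from feasibility, this is the only property of the trajectory used in step (b) and in the Cauchy argument of Theorem 2. These arguments therefore apply with $(f_j,\mu_j)$, and give i. and ii. $\square$

## 4 Application to relative optimization

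In the model of [3], $\varphi(x,y)$ is the utility of the state $y$ as estimated at $x$, $u(x)=\varphi(x,x)$ is the true utility, and $c(x,y)$ is the cost of the move. One solves (QEP) with $F(x,y)=c(x,y)-\varphi(x,y)+u(x)$. As observed in [2], this is (GQEP) with

$$f(x,y)=c(x,y)-\varphi(x,y)+u(y),\qquad\mu=-u.$$

Condition (C1) says that, along each feasible sequence, the accumulated overestimates of utility minus the accumulated costs stay bounded from above.

**Theorem 4.** Assume that:

i. $c-\varphi$ is upper semicontinuous on $X\times X$;

ii. $-u$ is continuous, coercive and bounded from below;

iii. $f$ satisfies (C1);

iv. $D$ is lower semicontinuous, and $x\in D(x)$ for every $x\in X$.

Then every stage of (TDM) ends, $\{x_l\}$ has a limit point, and each of its limit points solves (QEP).

*Proof.* By i. and ii., $f$ is upper semicontinuous, so Remark 1 applies. $\square$

**Remark 3.** This contains [2, Theorem 5]. The hypotheses of that theorem include ii. and iv., and they make $f$ satisfy (T) with some $f(w,\cdot)$ bounded from below. Assumption i. then follows from (4) and the continuity of $u$, and iii. follows as in Corollary 1.
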